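# A note on Tomaszewski's problem for sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be the sum of $k$ numbers drawn without replacement from $n$ real numbers, and let $g_n(k)$ be the minimum of $P(|S-E[S]|\le\sqrt{\mathrm{Var}(S)})$ over all choices of the $n$ numbers. Motivated by Tomaszewski's theorem and by a theorem of Guo, Hu and Wang on the binomial distribution, we prove that $g_n(k)=\frac{k(n-k)}{n(n-1)}$ if $n\ge3$ and $|n-2k|\le1$, and also if $n\ge 40$ and $(n-2k)^2<n$. In particular, for an even number $n\ge4$ of random signs conditioned to sum to zero, Tomaszewski's constant $1/2$ becomes exactly $\frac{n}{4(n-1)}$. We also prove that $g_n(k)\ge1/25$ whenever $2\le k\le n-2$, so that for $n>50$ the function $g_n$ is smallest exactly at $k=1$ and $k=n-1$.

## 1. Introduction and main results

Write $B(n,p)$ for the number of successes in $n$ independent trials with success probability $p$. Guo, Hu and Wang [5] proved that $B(n,k/n)$ lies within one standard deviation of its mean with probability at least $(1-1/n)^{n-1}>1/e$, and that the minimum over $k\in\{0,\ldots,n\}$ occurs at $k=1$ and $k=n-1$. For the same question on infinitely divisible laws, see Zhang, Hu and Sun [10].

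*Tomaszewski's theorem*, proved by Keller and Klein [8], allows arbitrary weights. If $\varepsilon_1,\ldots,\varepsilon_n$ are independent uniform signs, then every sum $\sum x_i\varepsilon_i$ lies within one standard deviation of zero with probability at least $1/2$, and this is sharp.

We ask how much of these bounds remains when the trials have arbitrary weights and the number of successes is exactly $k$, rather than $k$ on average. For $x\in\mathbb R^n$ and $A\subset\{1,\ldots,n\}$, put $x(A)=\sum_{i\in A}x_i$. Let $S=x(A)$, where $A$ is a uniformly random $k$-set, and define
$$
g_n(k):=\min_{x\in\mathbb R^n}P\left(|S-E[S]|\le\sqrt{\mathrm{Var}(S)}\right).
$$
Thus $g_n(k)$ is the least probability that the mean of a simple random sample is within one standard error of the population mean.

Several neighbouring questions have been studied. Khintchine inequalities for signs conditioned to sum to zero were obtained by Spektor [9], and the sharp $L_1$ inequality by Ivanisvili and Xie [6]. The one-sided probability $P(S\ge E[S])$ is the subject of the Manickam–Miklós–Singhi problem (see [1, 11, 12]). Filmus [4] showed, with unspecified constants, that a nearly two-valued sum $S$ with $2\le k\le n-2$ is governed by a small set of coordinates. His theorem gives no lower bound when one coordinate dominates, and our extremal examples include this case. We know of no earlier determination of $g_n(k)$.

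**Theorem 1.1.** *Suppose that either* (i) *$n\ge3$ and $|n-2k|\le1$, or* (ii) *$n\ge40$ and $(n-2k)^2<n$. Then*
$$
g_n(k)=\frac{k(n-k)}{n(n-1)}.
$$
*Equivalently, for any $n$ real numbers, at least $\binom{n-2}{k-1}$ of the $k$-subset sums lie within one standard deviation of their mean, and this number is best possible.*

**Corollary 1.2.** *Let $n\ge4$ be even, and let $(\varepsilon_1,\ldots,\varepsilon_n)$ be uniform among the sign vectors with sum zero. As $X$ ranges over all sums $\sum x_i\varepsilon_i$,*
$$
\min P\left(|X|\le\sqrt{\mathrm{Var}(X)}\right)=\frac{n}{4(n-1)}.
$$

So as $n\to\infty$, a single linear constraint halves Tomaszewski's constant. To see why, take $X=\varepsilon_1+s(\varepsilon_2+\varepsilon_3)$ with $s>0$ small. The slight negative correlation of the signs makes $\mathrm{Var}(X)<1$, and only the outcomes with $\varepsilon_2=\varepsilon_3=-\varepsilon_1$ remain in the interval.

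The second theorem covers all sample sizes.

**Theorem 1.3.** *If $2\le k\le n-2$, then $g_n(k)\ge1/25$. If $n\ge3$, then $g_n(1)=g_n(n-1)$ equals $1/n$ for odd $n$ and $2/n$ for even $n$. Hence for $n>50$, the minimum of $g_n(k)$ over $k=0,\ldots,n$ is attained exactly at $k=1$ and $k=n-1$.*

Two points are left open. The best constant in Theorem 1.3 lies in $[1/25,1/4]$, and we do not determine it. For the finitely many pairs with $n<40$ and $2\le|n-2k|<\sqrt n$, we prove only that the value in Theorem 1.1 is an upper bound.

## 2. Proofs

Subsection 2.1 gives the symmetries of $g_n$ and the extremal examples, and Subsection 2.2 gives two general estimates. Theorem 1.1 is proved in Subsections 2.3–2.5, and Theorem 1.3 in Subsection 2.6. Throughout,
$$
l=n-k,\quad d=n-2k,\quad p=\frac kn,\quad q=\frac ln,\quad \rho=\frac{kl}{n(n-1)}=\binom{n-2}{k-1}\Big/\binom nk .
$$
Recall that $\mathrm{Var}(S)=\rho\sum_i(x_i-\bar x)^2$, where $\bar x$ is the average of the $x_i$. We write $R+i$ for $R\cup\{i\}$ and $R-i$ for $R\setminus\{i\}$.

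### 2.1 Symmetry of $g_n(\cdot)$ and the upper bound

**Proposition 2.1.** *We have $g_n(k)=g_n(n-k)$ and $g_{2k+2}(k+1)\le g_{2k+1}(k)$.*

**Proof:** We may assume that $\sum x_i=0$. Then complementary sets have opposite sums, which gives the first claim.

Now let $n=2k+1$ and append a zero to $x$. A $(k+1)$-sample of the new population has the sum of a uniform $k$-sample or of a uniform $(k+1)$-sample of the old one. By complementation, the law of $|S|$ is unchanged. This gives the second claim. $\square$

Note that $\rho$ takes the same value for the pairs $(2k+1,k)$ and $(2k+2,k+1)$.

**Proposition 2.2.** *If $n\ge3$ and $d^2<n$, then $g_n(k)\le\rho$.*

**Proof:** By Proposition 2.1, it suffices to treat $d\ge1$. Take $x=(2k,d,0,\ldots,0)$. Then $E[S]=k$ and
$$
\mathrm{Var}(S)=\rho(4k^2+d^2-n)=k^2-\frac{kd(n-d^2)}{n(n-1)}<k^2 .
$$
The values $0$, $2k$ and $n$ are at distance at least $k$ from the mean. So $S$ can be within one standard deviation only when $2\in A$ and $1\notin A$, an event of probability $\rho$. $\square$

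For the lower bounds we assume from now on that $1\le k\le n/2$. Constant $x$ is trivial, so we normalize
$$
\sum_i x_i=0,\qquad \sum_i x_i^2=\frac1\rho,\qquad x_1\ge\cdots\ge x_n .
$$
Then $E[S]=0$ and $E[S^2]=1$. We are free to replace $x$ by $-x$ and reorder. Let $\mathcal I$ be the family of $k$-sets with $|x(A)|\le1$, and put $\gamma=P(A\in\mathcal I)$.

### 2.2 Two general estimates

The first estimate applies when exchanges of one element cannot jump over $[-1,1]$. It uses Stein's exchangeable pair identity with a truncated linear function. Chen and Fang [3] use this device to bound the probability of an interval from above; here it gives a bound from below.

**Proposition 2.3.**

(a) *If $x_1-x_n\le2$, then $\gamma\ge\frac{k}{n+k-1}\ge\rho$.*

(b) *If $x_i-x_{i+1}\le2$ for all $i<n$, then $\gamma\ge\frac{\rho}{1+\rho}$.*

**Proof:** Suppose that numbers $w_{ij}=-w_{ji}$ satisfy $\sum_jw_{ij}=x_i$, are nonnegative for $i<j$, and vanish when $|x_i-x_j|>2$. Then $x(A)=\sum_{i\in A,\,j\notin A}w_{ij}$. With $\phi(s)=\max\{-1,\min\{s,1\}\}$, it follows that
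$$
\sum_Ax(A)\phi(x(A))=\sum_{i<j}\sum_R w_{ij}\big[\phi(x(R+i))-\phi(x(R+j))\big],
$$
where $R$ runs over the $(k-1)$-sets avoiding $i$ and $j$. Each term on the right lies between $0$ and $w_{ij}(x_i-x_j)$, and it vanishes unless $R+i$ or $R+j$ belongs to $\mathcal I$. On the left, each $A\notin\mathcal I$ contributes at least $1$. Hence
$$
\binom nk-|\mathcal I|\le\sum_{A\in\mathcal I}\big(\Gamma(A)-x(A)^2\big),\qquad \Gamma(A):=\sum_{i\in A,\,j\notin A}w_{ij}(x_i-x_j). \tag{2.1}
$$

For (a), take $w_{ij}=(x_i-x_j)/n$. Since $p\le q$,
$$
\Gamma(A)=q\sum_{i\in A}x_i^2+p\sum_{j\notin A}x_j^2+\frac2nx(A)^2\le\frac{n-1}k+x(A)^2 .
$$
So (2.1) gives $1-\gamma\le(n-1)\gamma/k$. The second inequality in (a) follows from $(n-k)(n+k-1)\le n(n-1)$.

For (b), take $w_{i,i+1}=x_1+\cdots+x_i\ge0$, and $w_{ij}=0$ when $|i-j|\ne1$. Then
$$
\Gamma(A)\le\sum_{i<n}w_{i,i+1}(x_i-x_{i+1})=\sum_ix_i^2=\frac1\rho,
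$$
and (2.1) gives $1-\gamma\le\gamma/\rho$. $\square$

The second estimate applies when $x_1$ is large. Let $D=nx_1/(n-1)$. This is the distance from $x_1$ to the average of the other values, so $D\ge x_1-x_2$.

**Proposition 2.4.** *Let $2\le k\le n/2$. Then $pqD^2\le1$, and:*

(a) *$\gamma\ge\frac{d}{n-2}\left(\rho x_1^2-\frac1n\right)$;*

(b) *if $D>2$, then $\gamma\ge2q^2\,\frac{k-1}{n-2}$.*

**Proof:** Conditionally on $1\notin A$, the variable $Y=S+1$ has mean $\mu$ and variance $rv$, where
$$
\mu=1-pD,\qquad v=1-pqD^2,\qquad r=\frac{n(l-1)}{(n-2)l}.
$$
In particular $v\ge0$. For $0<L\le2$ we have $\mathbf 1_{[0,2]}(Y)\ge4Y(L-Y)/L^2$, and so
$$
\gamma\ge\frac{4q}{L^2}\left(L\mu-\mu^2-rv\right). \tag{2.2}
$$
Taking $L=2$ and simplifying gives (a).

Now let $D>2$. Then $v\ge0$ forces $p<1/2$ and $pD\le\sqrt{p/q}<1$, so $0<\mu<q$. Also $\mu^2-v=pD(D-2)>0$. Taking $L=2\mu/q$ in (2.2), we get
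$$
\gamma\ge q^2(2-q-rq)=q^2\left(p+\frac{k-1}{n-2}\right)\ge2q^2\,\frac{k-1}{n-2}.\qquad\square
$$

### 2.3 Reduction of Theorem 1.1 to one inequality

By Proposition 2.2, it remains to prove $\gamma\ge\rho$. By Proposition 2.1, the case $d=1$ follows from the case $d=0$. If $(n,k)=(4,2)$, then $\mathcal I$ is nonempty and closed under complementation, so $\gamma\ge1/3=\rho$. We may therefore assume that
$$
d=0,\ k\ge3,\qquad\text{or}\qquad n\ge40,\ 2\le d<\sqrt n .
$$
Put $m=n-2$. Since $d$ and $n$ have the same parity, $d^2\le m$. Also $\rho=\frac{n^2-d^2}{4n(n-1)}>\frac14$, so $\sum x_i^2<4$. By Proposition 2.3(a) and a change of sign, we may assume that $1<x_1<2$.

We may also assume that $D\le2$. For $d=0$ this follows from $pqD^2\le1$. For $d\ge2$ and $D>2$, Proposition 2.4(b) gives
$$
\frac\gamma\rho\ge2q\cdot\frac{n-1}{n-2}\cdot\frac{k-1}k\ge\left(1+\frac3n\right)\left(1-\frac1k\right)\ge1,
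$$
because $3(k-1)\ge n$ when $n\ge40$ and $d<\sqrt n$.

Define
$$
a=1-\frac{x_1}2,\quad b=\frac{x_2}2,\quad h=\frac{x_1-x_2}2,\quad G=\frac{x_1+x_2}2,\quad c=1-h,\quad t=1+h .
$$
Then $0<a<1/2$, $0\le h\le1$ and $c=a+b$.

*Step 1: Counting.* Let $R$ be a uniform $(k-1)$-subset of $\{3,\ldots,n\}$, and put $W=x(R)+G$. Then $x(R+1)=W+h$ and $x(R+2)=W-h$. Define
$$
N_0=\#\{j\ge3:\ j\notin R,\ R+j\in\mathcal I\},\qquad N_1=\#\{j\in R:\ (R-j)\cup\{1,2\}\in\mathcal I\},
$$
$$
N=\mathbf 1_{\mathcal I}(R+1)+\mathbf 1_{\mathcal I}(R+2)+\frac{N_0}k+\frac{N_1}l .
$$
A member of $\mathcal I$ avoiding $1$ and $2$ is counted in $N_0$ for $k$ sets $R$. A member containing both is counted in $N_1$ for $l$ sets $R$. Hence $\gamma=\rho E[N]$, and our aim is $E[N]\ge1$.

If $|W|\le c$, both $R+1$ and $R+2$ belong to $\mathcal I$. If $c<|W|\le t$, one of them does, because $-1\le|W|-h\le1$. So we are done unless
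$$
|W|>t\quad\text{for some }R, \tag{2.3}
$$
which we now assume. If $W>t$, then $R+2$ has sum greater than $1$. If $W<-t$, the complement of $R+1$ has sum greater than $1$. Each of these sets avoids the index $1$ and has at most $l$ elements. Therefore
$$
x_2>1/l, \tag{2.4}
$$
and in particular $b>0$ and $c>0$.

*Step 2: A surplus when $c<|W|\le t$.* Suppose that $c<W\le t$. For each of the $l-1$ indices $j\ge3$ outside $R$, put $y_j=1+x(R+j)$. Since $x_j\le x_2$, we have $y_j\le W+c\le2$. Thus $R+j\in\mathcal I$ whenever $y_j\ge0$, and
$$
\begin{aligned}
(W+c)N_0\ge\sum_jy_j&=(l-1)(1+W-G)-(W+G)\\
&=(l-2)(W+c)-\big[(l-1)x_2+x_1-1\big].
\end{aligned}
$$
The bracket is positive and $W+c>2c$, so
$$
N_0\ge l-2-\frac{(l-1)x_2+x_1-1}{2c}=\frac{2(l-1)a-1-2b}{2c}.
$$

If $-t\le W<-c$, put $R'=\{3,\ldots,n\}\setminus R$. Then $x(R')+G=-W$, and the complement of $(R-j)\cup\{1,2\}$ is $R'+j$. The same calculation gives the same bound for $N_1$, with $k$ in place of $l$.

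Set
$$
\lambda=2(k-1)a-1-2b,\qquad \beta=\frac{\max\{\lambda,0\}}{2lc}.
$$
Since $k\le l$, we have proved that
$$
N-1\ge\begin{cases}1,&|W|\le c,\\ \beta,&c<|W|\le t,\\ -1,&|W|>t.\end{cases} \tag{2.5}
$$

*Step 3: The second moment of $W$.* Put $M=E[W^2]$ and
$$
\theta=\frac{m-d^2}{m(m-1)}\ge0,\qquad \delta=\frac{n-d^2}{n^2-d^2},\qquad M_0=1-\frac{h^2+G^2}2=2a-a^2-b^2 .
$$
We have $E[W]=dG/m$. The variance formula for $x_3,\ldots,x_n$ gives
$$
\mathrm{Var}(W)=\frac{1+\theta}4\left(\frac1\rho-2h^2-2G^2-\frac{4G^2}m\right).
$$
Since $\frac1{4\rho}=1-\delta$ and $\frac{1+\theta}m-\frac{d^2}{m^2}=\theta$, it follows that
$$
M=(1+\theta)(M_0-\delta)-\theta G^2. \tag{2.6}
$$

From $h^2+3G^2\ge\frac34(h+G)^2>\frac34$ we get $M_0-G^2\le\frac58$. Moreover $(1+\theta)\delta\ge\frac23\theta$. Indeed, $(1+\theta)\delta=\frac mn\theta$ when $d=0$, and $\delta\ge\frac{m(m-1)}{n^2}\theta$ when $n\ge40$. So (2.6) gives $M\le M_0$. Finally, $G>1-h\ge0$ gives $2M_0\le1+2h-2h^2\le t^2$. Thus
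$$
M\le M_0\le t^2/2. \tag{2.7}
$$

*Step 4: A quadratic minorant.* Put $\eta=M-c^2$, so that $t^2-M=4h-\eta>0$, and let
$$
Q(w)=\frac{M-w^2}{t^2-M}.
$$
Then $E[Q(W)]=0$. By (2.7), $Q\le1$ everywhere. Also $Q(w)\le\eta/(4h-\eta)$ for $|w|\ge c$, and $Q(w)\le-1$ for $|w|\ge t$. By (2.5), we obtain $N-1\ge Q(W)$, and hence $E[N]\ge1$, as soon as
$$
\frac{\eta}{4h-\eta}\le\beta. \tag{2.8}
$$

This is clear if $\eta\le0$. So we may assume that
$$
0<\eta\le M_0-c^2=2ah-2b^2. \tag{2.9}
$$
Then $h>0$ and $b^2<ah\le a(1-a)$, so $b<1/2$. The next two subsections prove (2.8).

### 2.4 The case of $n=2k$, $k\ge3$

Here (2.6) reads
$$
(2k-3)M=2k-3+\frac1k-(k-1)h^2-kG^2 .
$$
Using $G=h+x_2$ and $\lambda=2k-3-2(k-1)h-kx_2$, we obtain the identity
$$
(2k-3)\eta=2h\lambda-kx_2^2+\frac1k .
$$
By (2.4), $kx_2^2>1/k$. Hence $(2k-3)\eta<2h\lambda$, and in particular $\lambda>0$. Since $a,b<1/2$ and $k\ge3$,
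$$
2kc+\lambda=(4k-2)a+(2k-2)b-1<3k-3\le4k-6 .
$$
Therefore
$$
\frac\eta{4h-\eta}<\frac{\lambda}{4k-6-\lambda}<\frac\lambda{2kc}=\beta .
$$
This proves (2.8), and with it Theorem 1.1(i). Corollary 1.2 follows because $\sum x_i\varepsilon_i=2(S-E[S])$ for $A=\{i:\varepsilon_i=1\}$.

### 2.5 The case of $n\ge40$, $2\le d<\sqrt n$

Let $z_j=x_j+2G/m$ for $j\ge3$, so that $\sum z_j=0$ and $W-E[W]=\sum_j\big(\mathbf 1_R(j)-\frac{k-1}m\big)z_j$. The Cauchy–Schwarz inequality gives
$$
(W-E[W])^2\le\frac{(k-1)(l-1)}m\sum_jz_j^2=(m-1)\mathrm{Var}(W),
$$
and a second application gives $W^2\le mM$ for every $R$. So (2.3) and (2.7) imply
$$
(2-a-b)^2<m(2a-a^2-b^2).
$$
Dividing by $2-a$ and using $m+1=n-1\ge39$, we get
$$
(n-1)a>2-2b+\frac{(n-1)b^2}{2-a}\ge2-2b+19.5\,b^2. \tag{2.10}
$$

Next, by (2.9) and $h\le1-a$,
$$
\frac{c\,\eta}{4h-\eta}\le\frac{(a+b)(a-b^2/h)}{2-a}\le\frac a{2-a}\left(a+b-\frac{b^2}{1-a}\right)\le a\,u(a),\qquad u(a):=\frac{1+3a}{4(2-a)},
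$$
where the last step maximizes over $b$. Hence (2.8) follows from $2l\,a\,u(a)\le\lambda$.

Since $\frac{d+1}{n-1}<\frac1{\sqrt n-1}<0.19$, we have $2(k-1)\ge0.81(n-1)$ and $2l\le1.19(n-1)$. It is therefore enough to show that
$$
(n-1)F(a)\ge1+2b,\qquad F(a):=a\big(0.81-1.19\,u(a)\big). \tag{2.11}
$$

*Case 1*: $a\le1/11$. Then $u(a)\le1/6$ and $F(a)\ge0.61a$. By (2.10),
$$
(n-1)F(a)-1-2b>11.895\,b^2-3.22\,b+0.22>0,
$$
since the discriminant is $10.3684-10.4676<0$.

*Case 2*: $1/11\le a\le1/2$. The function $u$ is positive, increasing and convex on this interval, so $F$ is concave. Both $F(1/11)$ and $F(1/2)$ exceed $0.055$. Hence
$$
(n-1)F(a)>39\cdot0.055>2>1+2b .
$$

This proves (2.11) and completes the proof of Theorem 1.1. $\square$

### 2.6 The case of general $k$

We prove Theorem 1.3 in three cases.

*Case 1*: $k=1$. Since $E[S^2]=1$, we have $\gamma\ge1/n$. Since $E[(1\pm S)^2]=2$, each of the events $\{S>1\}$ and $\{S<-1\}$ has probability less than $1/2$. For even $n$ this gives $\gamma\ge2/n$. Equality is attained, up to scaling, by equally many values $1$ and $-1$ together with one zero ($n$ odd) or two zeros ($n$ even).

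*Case 2*: $k\ge2$ and $1/20<p\le1/2$. Here $\rho>pq>19/400$. If all the gaps $x_j-x_{j+1}$ are at most $2$, Proposition 2.3(b) gives $\gamma>19/419>1/25$. Otherwise, after a change of sign, $x_j-x_{j+1}>2$ for some $j\le n/2$.

If $j=1$, then $D>2$, and Proposition 2.4(b) gives $\gamma\ge pq^2>0.045$.

If $j\ge2$, we use
$$
\frac n\rho=\sum_{i<i'}(x_i-x_{i'})^2>4j(n-j),\qquad nx_1=\sum_i(x_1-x_i)>2(n-j).
$$
Since $n\rho\ge\frac{2(n-2)}{n-1}\ge\frac43$, the first inequality forces $j<n/4$. Hence $n\ge9$ and $x_1>3/2$. It also gives $\rho<\frac n{8(n-2)}\le\frac9{56}$, so $d/n=\sqrt{1-4pq}>0.59$. By Proposition 2.4(a),
$$
\gamma\ge\frac dn\,\rho\left(x_1^2-\frac1{n\rho}\right)>0.59\cdot\frac{19}{400}\cdot\frac32>\frac1{25}.
$$

*Case 3*: $k\ge2$ and $p\le1/20$. We use random disjoint pairs, as Filmus [4] does. The underlying principle, that a sum of two substantial independent parts cannot have nearly constant absolute value, appears in Jendrej, Oleszkiewicz and Wojtaszczyk [7].

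We need the following standard bound. If $(A_1,A_2)$ is a uniform pair of disjoint sets of sizes $s_1,s_2\ge1$, then for all functions $f_1,f_2$,
$$
\mathrm{Cov}\big(f_1(A_1),f_2(A_2)\big)^2\le\frac{s_1s_2}{(n-s_1)(n-s_2)}\,\mathrm{Var}\big(f_1(A_1)\big)\,\mathrm{Var}\big(f_2(A_2)\big). \tag{2.12}
$$
Indeed, the Johnson graph on $s$-sets has second largest eigenvalue $s(n-s)-n$ (see [2, Section 9.1]). So averaging a function over the $s$-subsets of a uniform $(s+1)$-set multiplies its variance by at most
$$
\frac{(n-s)+s(n-s)-n}{(s+1)(n-s)}=\frac{s(n-s-1)}{(s+1)(n-s)}.
$$
The product of these factors over $s_1\le s<n-s_2$ is the constant in (2.12). This bounds the variance of $E[f_1(A_1)\mid A_2]$, and the Cauchy–Schwarz inequality gives (2.12).

Now choose distinct indices $i_1,j_1,\ldots,i_k,j_k$ uniformly at random. Put $k_1=\lfloor k/2\rfloor$, $k_2=k-k_1$ and
$$
T=\sum_{s\le k}x_{j_s},\qquad U_1=\sum_{s\le k_1}(x_{i_s}-x_{j_s}),\qquad U_2=\sum_{s>k_1}(x_{i_s}-x_{j_s}).
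$$
Each of $T$, $T+U_1$, $T+U_2$ and $T+U_1+U_2$ has the law of $S$. For $\psi(y)=y^2-1$, we have
$$
2U_1U_2=\psi(T+U_1+U_2)-\psi(T+U_1)-\psi(T+U_2)+\psi(T).
$$
Since $E[\psi(S)]=0$, we also have $E|\psi(S)|=2E[(1-S^2)_+]\le2\gamma$. Therefore
$$
E|U_1U_2|\le4\gamma. \tag{2.13}
$$

Next, $E[U_1+U_2\mid j_1,\ldots,j_k]=-T/q$, so $E|U_1+U_2|\ge E|S|/q\ge(1-\gamma)/q$. The differences $x_{i_s}-x_{j_s}$ are exchangeable, so $E[U_\nu\mid U_1+U_2]=\frac{k_\nu}k(U_1+U_2)$ for $\nu=1,2$. They are also centered and uncorrelated, each with variance $2/(kq)$. Hence
$$
E|U_\nu|\ge\frac{k_\nu(1-\gamma)}{kq},\qquad E[U_\nu^2]=\frac{2k_\nu}{kq}.
$$

Let $A_\nu$ be the set of the $2k_\nu$ indices used in $U_\nu$. Given $(A_1,A_2)$, the variables $U_1$ and $U_2$ are independent, and the law of $U_\nu$ depends only on $A_\nu$. Apply (2.12) to $f_\nu(A_\nu)=E[\,|U_\nu|\mid A_\nu]$, noting that $(n-2k_1)(n-2k_2)\ge n^2(1-2p)$. With (2.13), this gives
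$$
4\gamma\ge\frac{k_1k_2}{k^2q}\left[\frac{(1-\gamma)^2}q-\frac{4p}{\sqrt{1-2p}}\right].
$$
If $\gamma<1/25$, the bracket is at least $0.92(1+p)-4.22p\ge0.755$. Since $k_1k_2/k^2\ge2/9$, we would get $\gamma\ge0.755/18>1/25$, a contradiction.

Finally, $g_n(0)=g_n(n)=1$, and $2/n<1/25$ for $n>50$. This completes the proof of Theorem 1.3. $\square$
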